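# Comparing the Interpretability of Models through Direct Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Monet, Pérez and Subercaseaux compared classes of machine-learning models by the cost of answering explainability queries. Under standard assumptions, they showed that decision diagrams and perceptrons are easier to explain than ReLU networks. Assuming that the $\mathrm{W}(\mathsf{Maj})$-hierarchy is strict, they also showed that shallow networks are easier to explain than deep ones. We give short proofs of these results at full strength. The $\Sigma_2^p$ lower bound for sufficient reasons comes from one explicit network with a single hidden layer. The result on depth comes from two elementary inductions, which replace a normalization theorem, several intermediate models, and the Goldmann–Karpinski simulation. The shorter argument also gives better bounds: three additional layers suffice for a separation, where the original proof had to more than triple the depth.

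## 1 Introduction

Imagine a city that lets a classifier decide who receives a housing grant. An applicant is turned down and asks the clerk why. The clerk might reply in any of three ways:

1. *Had two of your answers been different, you would have received the grant.*
2. *Your age and your address settled the matter; the rest of the form played no role.*
3. *Of all the forms that could be filed from your district, one in ten is approved.*

Each reply requires the clerk to solve a computational problem about the classifier. Barceló et al. [2] proposed to call a class of models more interpretable when these problems are easier for it. Their main theorems [2, Theorems 2–4] compare decision diagrams, perceptrons and multilayer perceptrons (MLPs). Their most demanding result [2, Propositions 11 and 12] compares MLPs of different depths.

**Our contributions.** We reprove both groups of results, and simplify the hardest part of each.

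For the main theorems, this part is the $\Sigma_2^p$-hardness of finding a small sufficient reason for an MLP. The proof in [2] starts from Umans' theorem on Shortest Implicant Core [15], replicates a formula and some of its variables, and compiles the result into a network. We reduce directly from quantified Boolean formulas, with a network that fits on one line (Section 4).

For the result on depth, the lower bound in [2] normalizes a majority circuit, simulates it by a network, and then attaches a gadget. The upper bound builds two intermediate networks, invokes a theorem of Goldmann and Karpinski [10], and then removes the negations that this theorem leaves behind. We use a single translation in each direction, and no external theorem (Section 5). As a by-product, we determine the exact parameterized complexity at every depth.

The body of the paper gives the statements and ideas. Complete proofs are in the appendix.

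## 2 The framework for comparing interpretability

All notions in this section and the next are those of [2].

**Models and instances.** A *model* represents a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. Its arguments are *instances*, and their coordinates are *features*. A *partial instance* fixes some features, and its *completions* are the instances that agree with it. We write $\operatorname{dist}$ for Hamming distance, and $[P]\in\{0,1\}$ for the truth value of a condition $P$.

**Complexity classes.** The comparisons rest on the usual assumptions that $\mathrm{PTIME}\subsetneq\mathrm{NP}\subsetneq\Sigma_2^p$ and that $\#\mathrm P$-hard problems are not solvable in polynomial time. As in [2], $\#\mathrm P$-hardness refers to polynomial-time Turing reductions. We use only three results without proof.

- Deciding whether a graph has a vertex cover of size at most $k$ is NP-complete [11].
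- Deciding the truth of $\exists\mathbf p\,\forall\mathbf y\,\varphi(\mathbf p,\mathbf y)$, with $\varphi$ in disjunctive normal form (DNF), is $\Sigma_2^p$-complete [14, 17].
- Counting the perfect matchings of a graph is $\#\mathrm P$-complete [16].

**Definition 1.** A class of models $\mathcal C_1$ is *strictly more c-interpretable* than a class $\mathcal C_2$ for a query $Q$ if there are complexity classes $\mathcal K_1\subsetneq\mathcal K_2$ such that $Q$ lies in $\mathcal K_1$ over $\mathcal C_1$ and is $\mathcal K_2$-hard over $\mathcal C_2$.

## 3 Models, queries and main results

### 3.1 The models

**Free binary decision diagram (FBDD).** This is a rooted acyclic digraph with leaves labeled $0$ or $1$. Each other node tests a feature and has one outgoing edge for each value. No path tests a feature twice. An instance receives the label of the leaf it reaches. A *decision tree* is a tree-shaped FBDD.

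**Multilayer perceptron (MLP).** The features form layer $0$. In an MLP with $\ell$ layers, each neuron of layer $j\in\{1,\dots,\ell\}$ has a *preactivation* $a$, which is an affine function of layer $j-1$ with rational weights and bias. A neuron in a layer $j<\ell$ has value $\operatorname{relu}(a)=\max(0,a)$. Layer $\ell$ has one neuron, which outputs $\operatorname{step}(a)=[a\ge0]$.

**Perceptron.** This is an MLP with one layer: $\mathcal M(\mathbf x)=\operatorname{step}(\langle\mathbf w,\mathbf x\rangle+b)$.

### 3.2 The queries

A set $S$ of features is *sufficient* for $\mathbf x$ if every instance that agrees with $\mathbf x$ on $S$ has class $\mathcal M(\mathbf x)$. The restriction of $\mathbf x$ to $S$ is then called a *sufficient reason*.

> **Problem:** MinimumChangeRequired (MCR)
> **Input:** A model $\mathcal M$, an instance $\mathbf x$, and $k\in\mathbb N$
> **Output:** Whether some $\mathbf y$ with $\operatorname{dist}(\mathbf x,\mathbf y)\le k$ has $\mathcal M(\mathbf y)\ne\mathcal M(\mathbf x)$

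> **Problem:** MinimumSufficientReason (MSR)
> **Input:** A model $\mathcal M$, an instance $\mathbf x$, and $k\in\mathbb N$
> **Output:** Whether some set of at most $k$ features is sufficient for $\mathbf x$

> **Problem:** CountCompletions (CC)
> **Input:** A model $\mathcal M$ and a partial instance
> **Output:** How many of its completions $\mathcal M$ accepts

### 3.3 The main theorems

These are Theorems 2–4 of [2].

**Theorem 2.** *For each of MCR, MSR and CC, FBDDs are strictly more c-interpretable than MLPs.*

**Theorem 3.** *For MCR and MSR, perceptrons are strictly more c-interpretable than MLPs. The query CC is $\#\mathrm P$-complete over both classes.*

**Theorem 4.** *The query MCR is in PTIME over both FBDDs and perceptrons. For MSR, perceptrons are strictly more c-interpretable than FBDDs. For CC, FBDDs are strictly more c-interpretable than perceptrons.*

## 4 The complexity of the three queries

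| | FBDDs | Perceptrons | MLPs |
|---|---|---|---|
| MCR | PTIME | PTIME | NP-complete |
| MSR | NP-complete | PTIME | $\Sigma_2^p$-complete |
| CC | PTIME | $\#\mathrm P$-complete | $\#\mathrm P$-complete |

*Table 1: The classification behind the main theorems.*

Theorems 2–4 follow by comparing the columns of Table 1. We establish the table row by row.

### 4.1 The complexity of MCR

**Proposition 5.** *MCR is (1) in PTIME over FBDDs, (2) in PTIME over perceptrons, and (3) NP-complete over MLPs.*

*Proof sketch.* Item (1) is a shortest-path problem and item (2) is solved by sorting. For (3), one hidden neuron per edge detects whether that edge is left uncovered. ∎

### 4.2 The complexity of MSR

**Proposition 6.** *MSR is (1) NP-complete over FBDDs, even over decision trees, (2) in PTIME over perceptrons, and (3) $\Sigma_2^p$-complete over MLPs, even with one hidden layer.*

*Proof sketch.* Item (1) uses a tree that rejects one instance per edge of a graph, and item (2) again uses sorting. For (3), we represent each existential variable by a pair of features. The network rejects if some pair is $00$, and otherwise accepts if some pair is $11$. A small sufficient set for the all-ones instance must pick one feature from each pair, and so it picks a truth assignment. ∎

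### 4.3 The complexity of CC

**Proposition 7.** *CC is (1) in PTIME over FBDDs, and $\#\mathrm P$-complete over (2) perceptrons and (3) MLPs.*

*Proof sketch.* Acceptance probabilities in an FBDD can be computed from the leaves up. For hardness, the difference of two perceptron counts is the number of perfect matchings of a graph. ∎

## 5 Parameterized results for shallow and deep MLPs

One hidden layer already gives all the hardness in Table 1, so comparing depths needs a finer scale. Following [2], we treat $k$ as a parameter and use the classes $\mathrm W(\mathsf{Maj})[t]$ of Fellows et al. [9]. They are defined by constant-depth majority circuits with at most $t$ gates of large fan-in on any path.

A *restricted* MLP (rMLP) is one whose weights and biases have a number of digits logarithmic in the number of neurons. We write $\ell$-MCR for MCR over rMLPs with at most $\ell$ layers, parameterized by $k$. Appendix D has the precise definitions.

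**Theorem 8.** *For all $t,\ell\ge1$, the problem $(t+2)$-MCR is $\mathrm W(\mathsf{Maj})[t]$-hard, and $\ell$-MCR belongs to $\mathrm W(\mathsf{Maj})[\ell]$.*

*Proof sketch.* For hardness, each gate of the circuit is determined by a bounded number of vote counts. We write these counts as the digits of one integer, and observe that one layer of ReLUs computes any Boolean function of a polynomially bounded integer.

For membership, we write each neuron value *and its negative* as a constant plus a sum of gates. This is possible for the inputs because their total is fixed. It passes from each layer to the next because a ReLU is a sum of thresholds. Negative weights thus need no separate treatment. ∎

The next statement contains Propositions 11 and 12 of [2].

**Corollary 9.** *For every $t\ge1$, the problem $(3t+3)$-MCR is $\mathrm W(\mathsf{Maj})[t]$-hard and belongs to $\mathrm W(\mathsf{Maj})[3t+7]$. If the hierarchy is strict and $\ell'\ge\ell+3$, then rMLPs with $\ell$ layers are strictly more c-interpretable for MCR than rMLPs with $\ell'$ layers. In particular, this holds for $\ell=3t+3$ and $\ell'=9t+27$.*

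*Proof.* The first claim follows from $t+2\le3t+3\le3t+7$. For the second, $\ell$-MCR lies in $\mathrm W(\mathsf{Maj})[\ell]$, while $\ell'$-MCR is $\mathrm W(\mathsf{Maj})[\ell+1]$-hard. ∎

A further short argument, on which nothing above depends, closes the remaining gap.

**Proposition 10.** *For every $\ell\ge2$, the problem $\ell$-MCR is $\mathrm W(\mathsf{Maj})[\ell]$-complete.*

## 6 Discussion and concluding remarks

**Related work.** The framework, Table 1 and the first separation by depth are due to Barceló et al. [2]. We claim no novelty for the algorithms (see also [6, 13]) or for the routine reductions in Propositions 5 and 7, which are variants of those in [2]. The tree in Proposition 6(1) is that of Capdevielle and Cifuentes [5, Lemma 11]. An earlier reduction from vertex cover appears in [1].

Audemard et al. [1] and Bassan et al. [3] study the $\Sigma_2^p$-hardness of MSR for ensembles. The latter report a gap in the former's argument, and give reductions from Shortest Implicant Core and from a generalized subset-sum problem. Our reduction needs no such intermediate problem. Its encoding of a variable by a pair is a standard device, familiar from the complexity of abduction [8] and of implicants [15].

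Parameterized analyses of other model families appear in [3, 12]. We know of no proof of the result on depth other than that of [2], and of no earlier statement of Proposition 10. Several of our ingredients are borrowed:

- Scaling to integers and expanding a ReLU into thresholds are taken from [2].
- Forcing an input to be true, and using the fixed weight of an assignment to simulate negation, go back to Fellows et al. [9] and are also used in [2].
- Packing several counts into one integer is a standard technique for symmetric gates; see Beigel [4].
- Introducing a variable for each small set of inputs, as in Appendix F, is common in normalization arguments for the W-hierarchy [7].

What we add is the two induction hypotheses of Appendix E, which make the other steps of [2] unnecessary.

**Limitations.** The separations are conditional and concern the worst case, as do the originals. The upper bound in Theorem 8 uses the same restriction on weights as [2]. We do not revisit the side results of [2] on checking sufficient reasons and on pseudo-polynomial or approximate counting.

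## 7 Broader impact

This paper concerns proofs of complexity bounds, and we expect no direct effect on deployed systems.

---

# Appendix

Appendices A–C prove Table 1, and hence Theorems 2–4. Appendix D fixes the parameterized notions, and Appendix E proves Theorem 8. Appendix F proves the additional Proposition 10.

## Appendix A. Proof of Proposition 5

**(1) FBDDs.** Give an edge length $0$ if it agrees with $\mathbf x$, and length $1$ otherwise. No path tests a feature twice, so the path followed by an instance $\mathbf y$ has length at most $\operatorname{dist}(\mathbf x,\mathbf y)$. For the same reason, every root-to-leaf path of length $r$ is followed by an instance at distance $r$ from $\mathbf x$. It therefore suffices to test whether a leaf labeled $1-\mathcal M(\mathbf x)$ is within distance $k$ of the root.

**(2) Perceptrons.** Put $\sigma=2\mathcal M(\mathbf x)-1$ and $v(\mathbf y)=\sigma(\langle\mathbf w,\mathbf y\rangle+b)$. An instance $\mathbf y$ has the class of $\mathbf x$ exactly when $v(\mathbf y)\ge0$ (if $\sigma=1$) or $v(\mathbf y)>0$ (if $\sigma=-1$).

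Flipping feature $i$ of $\mathbf x$ subtracts $\sigma w_i(2x_i-1)$ from $v$. Let $c_i=\max(0,\sigma w_i(2x_i-1))$. Among the instances that differ from $\mathbf x$ only inside a set $F$, the least value of $v$ is

$$v(\mathbf x)-\sum_{i\in F}c_i. \tag{1}$$

So we need only evaluate (1) when $F$ consists of the $\min(k,n)$ features with largest $c_i$.

**(3) MLPs.** Guessing $\mathbf y$ shows membership in NP. Given a graph $(V,E)$ with $E\neq\varnothing$, the network

$$\mathcal M(\mathbf y)=\operatorname{step}\Big(-\sum_{uv\in E}\operatorname{relu}(1-y_u-y_v)\Big)$$

accepts exactly the indicator vectors of vertex covers. It rejects $\mathbf 0$, so $(\mathcal M,\mathbf 0,k)$ is positive if and only if there is a cover of size at most $k$. ∎

## Appendix B. Proof of Proposition 6

**(1) FBDDs.** A set $S$ is sufficient exactly when no leaf labeled $1-\mathcal M(\mathbf x)$ remains reachable after deleting the edges that contradict $\mathbf x$ on $S$. Hence MSR is in NP.

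For hardness, take a graph on $\{1,\dots,n\}$ with edge set $E$. For $e\in E$, let $\mathbf y^e$ be the instance that is $0$ precisely at the endpoints of $e$. Consider the decision tree that reads the features in order. It accepts as soon as the bits read are not a prefix of any $\mathbf y^e$, and rejects if this never happens. The tree has at most $n|E|$ internal nodes and rejects exactly the instances $\mathbf y^e$. Thus $S$ is sufficient for $\mathbf 1$ if and only if it meets every edge.

**(2) Perceptrons.** Whether $S$ is sufficient is decided by the value (1), with $F$ the complement of $S$. Among sets of size at most $k$, this value is largest when $S$ consists of the $\min(k,n)$ features with largest $c_i$. We test that set.

**(3) MLPs.** The query has the form "there is a set $S$ such that all instances agreeing with $\mathbf x$ on $S$ have class $\mathcal M(\mathbf x)$", so it is in $\Sigma_2^p$.

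For hardness, take $\exists p_1\dots p_m\,\forall\mathbf y\,\varphi(\mathbf p,\mathbf y)$, where $m\ge1$ and $\varphi=T_1\lor\dots\lor T_r$ is in DNF. Add features $q_1,\dots,q_m$ and define

$$\mathcal M(\mathbf p,\mathbf q,\mathbf y)=\operatorname{step}\Big(\sum_{j}T_j+\sum_i(p_i\land q_i)-(r+m)\sum_i(\lnot p_i\land\lnot q_i)-1\Big).$$

A conjunction of literals equals $\operatorname{relu}(1-\text{number of false literals})$, so this is an MLP with one hidden layer. It behaves as follows.

- (a) If some pair $(p_i,q_i)$ is $00$, it rejects.
- (b) If no pair is $00$ and some pair is $11$, it accepts.
- (c) If every pair is $01$ or $10$, it outputs $\varphi(\mathbf p,\mathbf y)$.

Let $\mathbf x=\mathbf 1$, which is accepted, and let $k=m$. By (a), a sufficient set meets every pair. If its size is at most $m$, it therefore consists of one feature from each pair and nothing else. Such sets correspond to vectors $\mathbf a\in\{0,1\}^m$, through

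$$S_{\mathbf a}=\{p_i:a_i=1\}\cup\{q_i:a_i=0\}.$$

An instance that is $1$ on $S_{\mathbf a}$ either falls under (b), or equals $(\mathbf a,\mathbf 1-\mathbf a,\mathbf y)$, where $\mathbf y$ is arbitrary. By (c), $S_{\mathbf a}$ is sufficient if and only if $\forall\mathbf y\,\varphi(\mathbf a,\mathbf y)$ holds. ∎

## Appendix C. Proof of Proposition 7

**(1) FBDDs.** Let $P(u)$ be the probability that a uniformly random completion is accepted when evaluation starts at node $u$. At a leaf, $P(u)$ is the label. If $u$ tests a fixed feature, $P(u)$ is the value at the corresponding child. Otherwise it is the average over the two children, because the feature is not tested again. If $f$ features are unfixed, the answer is $2^fP(\text{root})$.

**(2) and (3) Perceptrons and MLPs.** Both problems are in $\#\mathrm P$, since models can be evaluated in polynomial time. Every perceptron is an MLP, so it remains to prove hardness for perceptrons.

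Given a graph on $\{1,\dots,n\}$ with edge set $E$, put $B=|E|+2$ and $T=\sum_{v=1}^nB^v$. Use one feature for each edge $uv$, with weight $B^u+B^v$. The base-$B$ digits of the total weight of an edge set are the degrees of the vertices in that set. The total therefore equals $T$ exactly for perfect matchings. Their number is the number of instances accepted with bias $-T$, minus the number accepted with bias $-T-1$. ∎

## Appendix D. Background in parameterized complexity

A *majority circuit* is an acyclic digraph with a designated output, in which parallel wires are allowed. Its nodes are *gates*, and its sources are *inputs*. Every other gate outputs $1$ exactly when more than half of its incoming wires carry $1$. Such a gate is *small* if its fan-in is at most $3$, and *large* otherwise.

The *depth* of a gate is the largest number of wires on a path from an input to it. Its *weft* is the largest number of large gates on such a path, the gate itself included. Let $M_{t,d}$ be the class of majority circuits of weft at most $t$ and depth at most $d$.

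The problem $\mathrm{WCS}(M_{t,d})$ asks, for $C\in M_{t,d}$ and a parameter $k$, whether $C$ has a satisfying assignment of *weight* $k$, that is, with exactly $k$ ones. The class $\mathrm W(\mathsf{Maj})[t]$ consists of the problems that fpt-reduce to $\mathrm{WCS}(M_{t,d})$ for some constant $d$. All our reductions run in polynomial time and bound the new parameter by a computable function of the old one, so they are fpt-reductions.

Fix any constant $\gamma>0$. An MLP with $N$ neurons, features included, is an *rMLP* if each weight and bias has at most $\gamma\log N$ decimal digits on either side of the point. We use two simple observations.

- **Padding.** A network with a hidden layer and polynomially bounded integer weights and biases becomes an rMLP once we add polynomially many idle neurons.
- **Copying.** Features and hidden neurons have values $h\ge0$, which can be carried to later layers by $h=\operatorname{relu}(h)$. So a neuron may read from all earlier layers, and "at most $\ell$ layers" is interchangeable with "exactly $\ell$ layers".

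## Appendix E. Proof of Theorem 8

### E.1 Hardness

In a network under construction, a *form of level $j$* is an affine function, with integer coefficients, of the values in layers $0,\dots,j$.

**Lemma 11.** *Let $s_1,\dots,s_q$ be forms of level $j$, and let $F:\{0,\dots,B-1\}^q\to\{0,1\}$. By adding at most $3B^q$ neurons to layer $j+1$, we obtain a form of level $j+1$ that equals $F(s_1,\dots,s_q)$ whenever all the $s_i$ lie in $\{0,\dots,B-1\}$.*

*Proof.* The base-$B$ digits of $s=\sum_iB^{i-1}s_i$ are the $s_i$. Hence $F(s_1,\dots,s_q)=[s\in A]$ for a set $A\subseteq\{0,\dots,B^q-1\}$ read off from the table of $F$. For integer $s$,

$$[s\in A]=\sum_{a\in A}\big(\operatorname{relu}(s-a+1)-2\operatorname{relu}(s-a)+\operatorname{relu}(s-a-1)\big),$$

because the summand for $a$ is $1$ at $s=a$ and $0$ at every other integer. ∎

**Lemma 12.** *For all fixed $t$ and $d$, $\mathrm{WCS}(M_{t,d})$ fpt-reduces to $(t+2)$-MCR.*

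*Proof.* Let $C\in M_{t,d}$ have $n$ inputs. Put $q=3^d$, and let $B$ be the number of wires plus $2$. Define the *count* of a large gate to be the sum of the values on its incoming wires, and the count of an input to be its value. In both cases the count lies in $\{0,\dots,B-1\}$ and determines the value.

Starting from any gate, walk backwards through small gates, stopping at large gates and inputs. If the starting gate is itself large or an input, stop at once. We stop at no more than $q$ gates. Therefore:

> $(\star)$ A gate of weft $j$ is a Boolean function of at most $q$ counts, each of which is an input or a sum of gates of weft less than $j$.

It follows by induction on $j$ that every gate of weft $j$ equals a form of level $j+1$. Indeed, the counts in $(\star)$ are forms of level $j$, and Lemma 11 applies. Let $g$ be the form for the output gate. Then $\mathcal M=\operatorname{step}(g-1)$ computes the same function as $C$ and has at most $t+2$ layers.

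Apart from copying, each gate costs at most $3B^q$ neurons. The form for a gate has coefficients $1$ and $-2$, and a count adds fewer than $B$ such forms, so all weights and biases are integers of magnitude $O(B^q)$. Since $q$ is constant, the construction takes polynomial time, and padding makes $\mathcal M$ an rMLP.

Finally, majority circuits are monotone and reject $\mathbf 0$. For $k\le n$, the circuit $C$ thus has a satisfying assignment of weight $k$ if and only if it has one of weight at most $k$. This holds if and only if $(\mathcal M,\mathbf 0,k)$ is a positive instance of MCR. For $k>n$ we output the negative instance $(\mathcal M,\mathbf 0,0)$. ∎

### E.2 Membership

**Lemma 13.** *For every fixed $\ell\ge1$, $\ell$-MCR fpt-reduces to $\mathrm{WCS}(M_{\ell,\ell+1})$.*

*Proof.* Let $(\mathcal M,\mathbf x,k)$ be given, where $\mathcal M$ has $\ell$ layers, $n$ features and $N$ neurons. We may assume $k\le n$.

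The weights and biases have a common denominator $D=N^{O(1)}$, a power of ten. Multiply all weights by $D$, and the biases of layer $j$ by $D^j$. This multiplies the preactivations of layer $j$ by $D^j$, and so preserves the classifier. All weights and biases are now integers of magnitude at most some $U=N^{O(1)}$, with $U\ge1$. Hence every preactivation is an integer in $[-B,B]$, where $B=((N+1)U)^\ell=N^{O(1)}$.

**Inputs.** The circuit has inputs $u,z_1,\dots,z_m$, with $m=n+k+1$. Call an assignment *legal* if $u=1$ and exactly $k$ of the $z_i$ are $1$. It describes the instance $\mathbf y$ obtained from $\mathbf x$ by flipping the features $i\le n$ with $z_i=1$. The spare inputs absorb unused flips, so the instances described are exactly those within distance $k$ of $\mathbf x$. All identities below refer to legal assignments.

**Thresholds.** A *tally of level $j$* is an expression $T=c+g_1+\dots+g_r$, where $c\in\mathbb Z$ and the $g_i$ are gates of depth at most $j$, possibly repeated. We show that, for any integer $\theta$, one majority gate of depth at most $j+1$ computes $[T\ge\theta]$. By shifting $c$, it suffices to treat $\theta=1$.

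Let $Z$ be the bundle of wires consisting of $z_1,\dots,z_m$ and $n-k$ copies of $u$. It carries $n$ ones and $n+1$ zeros. Take the least positive integers $\alpha,\beta$ with $\beta-\alpha=r+2c$. Feed a majority gate with $g_1,\dots,g_r$, with $\alpha$ copies of $Z$, and with $\beta$ copies of $u$. Its number of incoming ones minus its number of incoming zeros is

$$\Big(2\sum_ig_i-r\Big)-\alpha+\beta=2T.$$

So the gate outputs $[T\ge1]$.

**Induction.** We claim that, for each value $h$ in a layer $j<\ell$ of $\mathcal M$ on input $\mathbf y$, *both $h$ and $-h$ are tallies of level $j$*.

For $j=0$, each $y_i$ is $z_i$ or $1-z_i$, and

$$-z_i=-k+\sum_{i'\ne i}z_{i'}.$$

Suppose the claim holds for layer $j-1$, and let $a=b+\sum_iw_ih_i$ be a preactivation in layer $j$. Each term $\pm w_ih_i$ is a sum of $|w_i|$ copies of $h_i$ or of $-h_i$. Thus $a$ and $-a$ are tallies of level $j-1$. If $j<\ell$, the claim for layer $j$ follows from

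$$\operatorname{relu}(a)=\sum_{\theta=1}^B[a\ge\theta],\qquad-\operatorname{relu}(a)=-B+\sum_{\theta=1}^B[-a\ge1-\theta],$$

since each bracket is one gate of depth at most $j$.

**Output.** As just shown, the output preactivation $a$ and its negative are tallies of level $\ell-1$. Let $o$ be the gate $[a\ge0]$ if $\mathcal M(\mathbf x)=0$, and the gate $[-a\ge1]$ otherwise. Then $o=[\mathcal M(\mathbf y)\ne\mathcal M(\mathbf x)]$. The output of the circuit is the majority of $o$ and $u$, a small gate that computes $o\land u$. The circuit has weft at most $\ell$ and depth at most $\ell+1$.

A satisfying assignment of weight $k+1$ must set $u=1$, and is therefore legal. Hence such an assignment exists if and only if $(\mathcal M,\mathbf x,k)$ is positive.

Each neuron contributes at most $2B$ gates. The tallies for $\pm h$ have at most $\max(B,m)$ gates and a constant of at most that magnitude. Each preactivation adds at most $NU$ of these tallies to its bias. All fan-ins are therefore polynomial, and so is the running time. ∎

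Lemmas 12 and 13 together prove Theorem 8.

## Appendix F. Proof of Proposition 10

Membership is Lemma 13. For hardness, we save two layers in Lemma 12 by letting extra features supply values that the network only has to check.

Let $C\in M_{\ell,d}$ have inputs $x_1,\dots,x_n$, let $k\le n$, and take $q$ and $B$ as in Lemma 12. By $(\star)$ and the proof of Lemma 11, the output of $C$ is $[s\in A]$. Here $A\subseteq\{0,\dots,B^q-1\}$, and $s$ is a linear combination of gates of weft at most $\ell-1$ with polynomially bounded integer coefficients.

The network has a feature $y_S$ for each $S\subseteq\{1,\dots,n\}$ with $1\le|S|\le q$, and a feature $e_a$ for each $a\in A$. We identify $y_{\{i\}}$ with $x_i$. Call an instance *consistent* if

$$y_S=\prod_{i\in S}x_i\ \text{ for all }S,\qquad\text{and}\qquad\sum_{a\in A}e_a=1.$$

Each equation involves either at most $q+1$ features or one polynomially bounded sum of features. By Lemma 11, the number $V$ of violated equations is a form of level $1\le\ell-1$, on all instances.

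Now consider consistent instances only. A gate of weft $0$ depends on at most $q$ inputs, so its multilinear expansion is a form of level $0$ with bounded coefficients. The induction in Lemma 12 then makes each gate of weft $j\le\ell-2$ a form of level $j$.

Take a product of two factors, each a gate of weft at most $\ell-1$ or a feature $e_a$. By $(\star)$, it is a Boolean function of at most $2q$ forms of level $\ell-2$ with values in $\{0,\dots,B-1\}$. By Lemma 11, it is a form of level $\ell-1$. Expanding the square below thus gives a form $R$ of level $\ell-1$ such that, on consistent instances,

$$R=\Big(s-\sum_{a\in A}a\,e_a\Big)^2.$$

The depth is fixed, and the size, weights and biases are polynomially bounded. So we can compute a polynomially bounded integer $L$ with $|R|<L$ on all instances, consistent or not. Put

$$\mathcal M=\operatorname{step}(-R-LV).$$

After padding, this is an rMLP with $\ell$ layers. It accepts exactly the consistent instances whose selected element $a\in A$ equals $s$. In particular it rejects $\mathbf 0$, and its accepted instances correspond bijectively to the satisfying assignments of $C$.

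An assignment of weight $w$ corresponds to an instance of weight $f(w)=1+\sum_{i=1}^q\binom wi$, and $f$ is strictly increasing. Hence $(\mathcal M,\mathbf 0,f(k))$ is positive if and only if $C$ has a satisfying assignment of weight at most $k$. By monotonicity, this is equivalent to having one of weight exactly $k$. ∎
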